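\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator{\loss}{Loss}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Af}{\mathcal{A}_{\mathrm{full}}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Bounds for Representative Action Selection:\\ From Partitions to Oracle Inequalities}
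\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Mannor reduce the action space of a family of Markov decision processes (MDPs) by solving $K$ sampled environments and keeping the optimal actions. They bound the resulting regret through a partition of the environments. We prove sharp bounds for the same algorithm that need no partition.

For centered Gaussian value functions, the algorithm competes with the best library of $m$ policies. With probability $1-\delta$, its worst-state regret is at most $2/(1-\log(2m/\delta)/\log K)$ times the loss of that library, whatever the dimension and the numbers of states and actions. For bandits we obtain the factor $1/(1-\sqrt{\log(30m/\delta)/\log K})$. Both factors are asymptotically attained.

For non-centered sub-Gaussian value functions, no such comparison holds. There we bound the regret by an integral that depends only on the law of the optimal actions, and we prove a lower bound that matches it up to a universal constant. This bound sharpens the partition bound, and can reduce the sample size it requires from exponential to logarithmic in the number of states.
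\end{abstract}

\section{Introduction}

An agent that will face many related reinforcement learning (RL) problems can save exploration by discarding most of its actions in advance. The actions it keeps should include, at every state of a typical environment, one that is almost optimal. Finding the best such subset is a stochastic combinatorial problem. A cheap substitute is to draw $K$ environments, solve each one, and keep the actions that turned out to be optimal. We ask how much is lost by this substitution.

For intuition, think of a warehouse robot that can store only a short list of grasps. The sampling rule stores the best grasp for each of $K$ random objects. A designer might prefer a versatile grasp that is nearly best for many objects and best for none. The sampling rule will never store it. Any guarantee against the designer's list must therefore show that sampled specialists can stand in for versatile actions.

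The sampling rule was introduced for bandits by Zhou, Kozdoba and Mannor \cite{ZKM} and extended to MDPs by Zhou and Mannor \cite{ZM}. The main theorem of \cite{ZM} fixes a partition of the environments into $m$ cells. It bounds the expected worst-state regret by the largest fluctuation of the values within a cluster of optimal actions, plus a term for the cells that the sample misses; see Equation~\eqref{eq:ZM} below. The first term can be far larger than the loss of the best $m$ policies. The second can be large because one partition has to serve all states at once.

This paper improves that theorem in both models considered in \cite{ZM}, without changing the algorithm.

\paragraph{Contributions}
\begin{itemize}
\item \textbf{Oracle Inequality for MDPs:} In the centered Gaussian model, the regret exceeds $\kappa$ times the loss of any given library of $m$ policies with probability at most $2mK^{-(1-2/\kappa)}$ (Theorem~\ref{thm:mdp}). The state space may be infinite, and the sampled environments may be solved approximately.

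\item \textbf{Oracle Inequality at Each State:} Against any set of $N$ state--action pairs, the factor $\kappa$ holds at all states simultaneously, except with probability $30NK^{-(1-1/\kappa)^2}$ (Theorem~\ref{thm:state}). Thus factors arbitrarily close to one are available.

\item \textbf{Exact Competitive Ratios:} Neither exponent can be improved. When $m=\lceil K^{\sigma}\rceil$ and $K\to\infty$, the worst-case ratio is $1/(1-\sqrt\sigma)$ for bandits and $2/(1-\sigma)$ for MDPs (Theorem~\ref{thm:sharp}).

\item \textbf{Sharp Sub-Gaussian Bound:} In the non-centered sub-Gaussian model, the expected regret is at most $33\,\Gamma_K$ for an explicit integral $\Gamma_K$ (Theorem~\ref{thm:sub}). For every law of the optimal action on a finite set and every number of states, some family has expected regret at least $\Gamma_K/8$ (Theorem~\ref{thm:sub-lower}). For a partition, the bound replaces the worst cluster by an average over clusters, and a sampling error of order $\sqrt{m/K}$ by one of order $m/K$, up to a logarithmic factor (Corollary~\ref{cor:partition}).
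\end{itemize}
The lower bounds concern this algorithm, not all selection procedures.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the problem and recalls the partition bound. Sections~\ref{sec:gauss} and~\ref{sec:sub} treat the Gaussian and sub-Gaussian models. Section~\ref{sec:examples} compares the old and new bounds on examples. Auxiliary proofs are in Appendix~\ref{app:proofs}.

\paragraph{Notation}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $B(a,r)$ is a closed ball. The standard Gaussian measure on $\R^n$ is $\nu$. The Gaussian width of a set $T$ is $G(T):=\E\sup_{t\in T}\ip{t}{g}$, where $g\sim\mathcal N(0,I)$. The letter $C$ denotes a universal constant whose value may change.

\subsection{Related Work}

\paragraph{Representative Action Selection.}
The algorithm is modeled on the random $\epsilon$-nets of Haussler and Welzl \cite{HW}. The closest results to ours are those of \cite{ZKM,ZM}, whose upper bounds are stated through clusters or covering numbers. The problem, the algorithm and the two probabilistic models are theirs. We know of no earlier multiplicative comparison between the regret of this algorithm and that of the best subset.

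\paragraph{Sparsification of Gaussian Processes.}
De, Nadimpalli, O'Donnell and Servedio \cite{DNOS} approximate the supremum of a Gaussian process by the maximum of a few of its variables, each shifted by a constant. Nadimpalli \cite{Nad} found the optimal number of variables. Their error is a fraction of the Gaussian width, and the shifts, which are not available in action selection, are necessary. Our Gaussian lower bound borrows from \cite{DNOS} the device of imitating a constant with auxiliary Gaussian coordinates.

\paragraph{Gaussian and Convex Inequalities.}
Theorem~\ref{thm:mdp} uses Borell's reverse hypercontractivity \cite{Borell}, in the two-set form popularized by \cite{MORSS}. Theorem~\ref{thm:state} uses Gr\"unbaum's inequality \cite{Grunbaum,LV}, and its proof follows the volume argument of the center-of-gravity method \cite{Levin,Newman}.

\paragraph{Majorizing Measures.}
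The tools of Section~\ref{sec:sub} are classical. Chaining through local averages goes back to \cite{GRR,Fernique}, and extremal processes built from distances to a random point appear in \cite{Tal90,KR}. Recent work studies processes at a random index with a given law, truncated rate--distortion integrals, and pointwise bounds \cite{Liu,CR,Xu}. Our addition is a two-sided bound for subset regret, in which the integral stops at the distance from the optimal action to the subset.

\section{Preliminaries: Meta-MDPs}
\label{sec:prelim}

A family of discounted MDPs has a common countable state space $\X$ and common action sets $\Af(x)$. An environment $\theta$ is drawn from a distribution $p$, and $Q^*_\theta$ is its optimal action-value function. We identify each action with its feature vector, so that $\Af(x)$ is a compact subset of $\R^n$, and we assume
\[
D:=\sup_{x\in\X}\diam\Af(x)<\infty .
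\]
We take $Q^*_\theta(x,a)$ to be measurable in $\theta$ and continuous in $a$. Continuity is automatic for finite action sets. Any bounded function $Q$ is the optimal action-value function of some MDP with discount factor $\gamma$: make every state absorbing and use the reward $Q(x,a)-\gamma\max_{a'}Q(x,a')$. We therefore specify families of MDPs through $Q^*$ alone.

The gap of an action, and the regret of a collection $\Sset$ of nonempty finite sets $\Sset(x)\subseteq\Af(x)$, are
\[
\Delta_\theta(x,a):=\max_{a'\in\Af(x)}Q^*_\theta(x,a')-Q^*_\theta(x,a),
\qquad
\regret_{\Sset}(x):=\min_{a\in\Sset(x)}\Delta_\theta(x,a).
\]
The largest gap is $\Omega:=\sup_{x,a}\Delta_\theta(x,a)$.

\subsection{Epsilon Net Algorithm}

\begin{algorithm}[ht]
\caption{Epsilon Net Algorithm \cite{ZKM,ZM}, with tolerance $\zeta\ge0$}
\label{alg}
\begin{algorithmic}[1]
\State Draw $\theta_1,\dots,\theta_K$ independently from $p$.
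\State For each $i$, compute from $\theta_i$ a policy $\pi_i$ with $\Delta_{\theta_i}(x,\pi_i(x))\le\zeta$ for all $x$.
\State Return $\A(x):=\{\pi_1(x),\dots,\pi_K(x)\}$ for $x\in\X$.
\end{algorithmic}
\end{algorithm}

Step 2 uses a fixed measurable rule. We take $\zeta=0$ except in statements where $\zeta$ appears. Probabilities and expectations are over the sample and an independent test environment $\theta\sim p$. As in \cite{ZM}, the objective is $\E\sup_x\regret_\A(x)$.

\subsection{Assumptions \& Definitions}

\begin{assumption}[Centered Gaussian process]\label{ass:gauss}
The dimension $n$ is finite, $Q^*_\theta(x,a)=\ip{a}{\theta}$, and $\theta\sim\mathcal N(0,I)$.
\end{assumption}

Any other covariance reduces to this one by a linear change of features.

\begin{assumption}[Non-centered sub-Gaussian process]\label{ass:sub}
The set $\X$ is finite, the features lie in $\R^n$ or $\ell^2$, and for some $L\ge1$,
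\[
\Pr\big[|Q^*_\theta(x,a)-Q^*_\theta(x,a')|>u\|a-a'\|\big]\le Le^{-u^2/2}
\qquad\forall u>0,\ x\in\X,\ a,a'\in\Af(x).
\]
\end{assumption}

\begin{definition}[Policy Library]
A library is a finite nonempty set $\Pi$ of deterministic stationary policies. Its loss in the environment $\theta$, and the best expected loss of $m$ policies, are
\[
\loss(\Pi):=\min_{\pi\in\Pi}\sup_{x\in\X}\Delta_\theta(x,\pi(x)),
\qquad
\OPT_m:=\inf_{|\Pi|\le m}\E\loss(\Pi).
\]
\end{definition}

For bounded rewards, the performance difference lemma \cite{KL} places the value loss $\min_{\pi\in\Pi}\|V^*-V^\pi\|_\infty$ between $\loss(\Pi)$ and $\loss(\Pi)/(1-\gamma)$. The sampled library $\widehat\Pi:=\{\pi_1,\dots,\pi_K\}$ satisfies
\begin{equation}\label{eq:regret-loss}
\sup_x\regret_\A(x)\le\loss(\widehat\Pi)\le\Omega .
\end{equation}

\subsection{The Partition Bound}

Let $\X$ be finite, and let $\{\Theta_\ell\}_{\ell\le m}$ be a measurable partition of the environments, with probabilities $p_\ell$. The cluster $r_{x,\ell}$ is the set of actions that are optimal at $x$ for some $\theta\in\Theta_\ell$. It is assumed compact, and $\epsilon$ denotes the largest cluster diameter. Given representatives $a_{x,\ell}\in r_{x,\ell}$, put $Y_{x,\ell}:=\max_{a\in r_{x,\ell}}Q^*_\theta(x,a)-Q^*_\theta(x,a_{x,\ell})$. Theorem~6.1 of \cite{ZM} reads
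\begin{equation}\label{eq:ZM}
\E\max_x\regret_\A(x)\le\E\max_{x,\ell}Y_{x,\ell}
+\Big(\sum_{\ell\le m}p_\ell(1-p_\ell)^{2K}\Big)^{1/2}\big(\E\Omega^2\big)^{1/2}.
\end{equation}
Under either assumption, Theorems~5.1 and~5.2 of \cite{ZM} bound the first term by a constant multiple of $\max_{x,\ell}G(r_{x,\ell})+\epsilon\sqrt{\log(eLm|\X|)}$, with $L=2$ in the Gaussian case. For $2\le m\le K$, the factor in front of $(\E\Omega^2)^{1/2}$ has order $\sqrt{m/K}$ in the worst case.

The representatives define $m$ policies $x\mapsto a_{x,\ell}$, and $\Delta_\theta(x,a_{x,\ell})=Y_{x,\ell}$ when $\theta\in\Theta_\ell$. Hence, for every partition and every choice of representatives,
\begin{equation}\label{eq:opt-Y}
\OPT_m\le\E\max_{x,\ell}Y_{x,\ell}.
\end{equation}

\section{Bounds on Algorithm Output: Centered Gaussian Process}
\label{sec:gauss}

Assumption~\ref{ass:gauss} is in force in this section. The competing libraries and action sets are arbitrary but do not depend on the sample or the test environment. They may contain actions that are never optimal.

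\subsection{Comparison with Policy Libraries}

\begin{theorem}\label{thm:mdp}
For every library $\Pi$ of $m$ policies and every $\kappa>2$,
\[
\Pr\Big[\loss(\widehat\Pi)>\kappa\loss(\Pi)+(\kappa-1)\zeta\Big]\le 2m\,K^{-(1-2/\kappa)}.
\]
By Equation~\eqref{eq:regret-loss}, the same holds with $\sup_x\regret_\A(x)$ in place of $\loss(\widehat\Pi)$.
\end{theorem}

For example, $K\ge(2m/\delta)^2$ samples give the factor $4$ with probability $1-\delta$, and $K\ge4m/\delta$ samples give the factor $2\log_2K$.

The proof bounds the loss of $\pi_i$ by the loss of the competing policy in two environments: $\theta$ itself, and a combination of $\theta_i$ and $-\theta$. It then remains to show that one of these $K$ combinations is no worse for the competitor than $\theta$. For this we need the following inequality.

\begin{lemma}[Reverse hypercontractivity \cite{Borell}; see also \cite{MORSS}]\label{lem:borell}
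Let $0<\rho<1$, and let $\theta,\xi$ be jointly Gaussian, each with law $\nu$, with cross-covariance $\rho I$ or $-\rho I$. For all Borel sets $H,H'$,
\[
\Pr[\theta\in H,\ \xi\in H']\ge\big(\nu(H)\nu(H')\big)^{1/(1-\rho)}.
\]
\end{lemma}

The case $-\rho I$ follows from the case $\rho I$ by reflecting $H'$.

\begin{lemma}\label{lem:record}
Let $F:\R^n\to\R$ be measurable, let $0<\rho<1$, and put $\xi_i:=\sqrt{1-\rho^2}\,\theta_i-\rho\,\theta$. Then
\[
\Pr\Big[\min_{i\le K}F(\xi_i)>F(\theta)\Big]\le2K^{-\omega},\qquad \omega:=\frac{1-\rho}{1+\rho}.
\]
\end{lemma}

\begin{proof}
Let $q(\theta):=\Pr[F(\xi_1)\le F(\theta)\mid\theta]$. Fix $t\in[0,1]$ and suppose that $H:=\{q\le t\}$ has measure $2h>0$. Since $\nu$ has no atoms, we can split $H$ at a median of $F$ into sets $H^-$ and $H^+$, each of measure $h$, with $F(z)\le F(z')$ for all $z\in H^-$ and $z'\in H^+$. Then
\begin{equation}\label{eq:split}
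h^{2/(1-\rho)}\le\Pr[\theta\in H^+,\ \xi_1\in H^-]\le\E\big[q(\theta)\mathbf 1_{\{\theta\in H^+\}}\big]\le th,
\end{equation}
where the first inequality is Lemma~\ref{lem:borell}. Thus $h\le t^\omega$, that is, $\Pr[q(\theta)\le t]\le2t^\omega$.

Given $\theta$, the vectors $\xi_i$ are i.i.d. Let $U$ be the minimum of $K$ independent uniform variables on $[0,1]$, independent of $\theta$. The probability in the lemma equals
\[
\E(1-q(\theta))^K=\Pr[q(\theta)<U]\le2\,\E U^\omega\le2(\E U)^\omega=2(K+1)^{-\omega},
\]
where the last inequality is Jensen's.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
Fix $\pi\in\Pi$ and define
\[
F(z):=\sup_{x\in\X}\Delta_z(x,\pi(x))=\sup_{x\in\X}\max_{a\in\Af(x)}\ip{a-\pi(x)}{z}.
\]
This function is finite and $D$-Lipschitz. Set $\rho:=1/(\kappa-1)$, so that $\omega=1-2/\kappa$ in Lemma~\ref{lem:record}.

Fix a state $x$ and an index $i$, and let $t:=\pi_i(x)-\pi(x)$. Step 2 of the algorithm gives $\ip{t}{\theta_i}\ge-\zeta$, and the definition of $F$ gives $\ip{t}{\xi_i}\le F(\xi_i)$. Therefore
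\[
-\rho\ip{t}{\theta}=\ip{t}{\xi_i}-\sqrt{1-\rho^2}\,\ip{t}{\theta_i}\le F(\xi_i)+\zeta .
\]
Now $\Delta_\theta(x,\pi_i(x))=\Delta_\theta(x,\pi(x))-\ip{t}{\theta}$. Taking the supremum over $x$ and then the minimum over $i$ gives
\[
\loss(\widehat\Pi)\le F(\theta)+(\kappa-1)\Big(\min_{i\le K}F(\xi_i)+\zeta\Big).
\]
By Lemma~\ref{lem:record}, the right-hand side is at most $\kappa F(\theta)+(\kappa-1)\zeta$, except with probability $2K^{-(1-2/\kappa)}$. A union bound over $\pi\in\Pi$ finishes the proof.
\end{proof}

\begin{remark}\label{rem:mean}
If $\theta\sim\mathcal N(\bar\theta,I)$, Theorem~\ref{thm:mdp} holds with right-hand side $2m\,e^{2\|\bar\theta\|^2/(\kappa-1)}K^{-(\kappa-2)/(\kappa+1)}$. The proof is in Appendix~\ref{app:proofs}.
\end{remark}

\subsection{Comparison at Each State}

The next theorem allows the competitor to choose its action separately at each state, and it allows factors below $2$. In exchange, the failure probability counts state--action pairs. For bandits, where there is one state, the two counts coincide.

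\begin{theorem}\label{thm:state}
For every action set $\Sset$ with $N:=\sum_x|\Sset(x)|<\infty$ and every $\kappa>1$,
\[
\Pr\Big[\exists x:\ \regret_\A(x)>\kappa\regret_\Sset(x)+(\kappa-1)\zeta\Big]\le30N\,K^{-(1-1/\kappa)^2}.
\]
\end{theorem}

The environments in which one given action beats the sample by this margin form a convex set. We show that each new sample has a fair chance of cutting off a constant fraction of that set. Two facts about barycenters are needed. The second is standard, and we prove it in Appendix~\ref{app:proofs}.

\begin{lemma}[Gr\"unbaum's inequality for log-concave laws \cite{Grunbaum,LV}]\label{lem:grunbaum}
If $Z$ has a log-concave density on $\R^n$, then $\Pr[\ip{t}{Z}\ge\ip{t}{\E Z}]\ge1/e$ for every $t\in\R^n$.
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $\nu(H)=e^{-b^2/2}$ with $b\ge0$. The barycenter of $\nu(\cdot\mid H)$ has norm at most $b$, and $\nu(H+w)\ge e^{-(b+\|w\|)^2/2}$ for every $w\in\R^n$.
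\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
By a union bound, it suffices to fix $x$ and $a\in\Af(x)$ and prove
\begin{equation}\label{eq:one-action}
\Pr\big[\regret_\A(x)>\kappa\Delta_\theta(x,a)+(\kappa-1)\zeta\big]\le30K^{-1/\beta},
\end{equation}
where $\lambda:=1/(\kappa-1)$ and $\beta:=(1+\lambda)^2=(1-1/\kappa)^{-2}$. Put $c:=1/(2e)$, $h(z):=\Delta_z(x,a)+\zeta$ and $t_i:=\pi_i(x)-a$. Define
\[
H_k:=\{z\in\R^n:\ \lambda\ip{t_i}{z}+h(z)<0\ \text{ for all }i\le k\},\qquad q_k:=\nu(H_k),
\]
with $H_0=\R^n$. The sets $H_k$ decrease, and they are convex because $h$ is convex. The event in Equation~\eqref{eq:one-action} is exactly $\{\theta\in H_K\}$, so its probability is $\E q_K$.

\medskip\noindent\textbf{One step.}
Condition on $\theta_1,\dots,\theta_k$ and suppose $q_k>0$. The law $\nu_k:=\nu(\cdot\mid H_k)$ is log-concave. Let $v$ be its barycenter. Choose a quantile $\eta$ with $\nu_k(h<\eta)\le c\le\nu_k(h\le\eta)$, and let
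\[
E:=\{h(\theta_{k+1}-\lambda v)\le\eta\}.
\]
We have $\nu(h\le\eta)\ge cq_k$. Both parts of Lemma~\ref{lem:shift} then give
\[
\Pr[E\mid\theta_1,\dots,\theta_k]\ge\exp\Big(-\big(\sqrt{\log(1/(cq_k))}+\lambda\sqrt{\log(1/q_k)}\big)^2\Big)\ge(cq_k)^\beta .
\]
Suppose $E$ occurs and write $t:=t_{k+1}$. Since $\ip{t}{z}\le h(z)-\zeta$ for all $z$, and $\ip{t}{\theta_{k+1}}\ge-\zeta$,
\[
-\lambda\ip{t}{v}=\ip{t}{\theta_{k+1}-\lambda v}-\ip{t}{\theta_{k+1}}\le h(\theta_{k+1}-\lambda v)\le\eta .
\]
By Lemma~\ref{lem:grunbaum}, the points $z$ with both $\ip{t}{z}\ge\ip{t}{v}$ and $h(z)\ge\eta$ have $\nu_k$-measure at least $1/e-c=c$. Each of them satisfies $\lambda\ip{t}{z}+h(z)\ge0$, and so lies outside $H_{k+1}$. Thus $q_{k+1}\le(1-c)q_k$ on $E$, and
\[
\E[q_{k+1}\mid\theta_1,\dots,\theta_k]\le q_k-(cq_k)^{1+\beta}.
\]
This also holds when $q_k=0$.

\medskip\noindent\textbf{Iteration.}
Let $u_k:=c\,\E q_k$. We may assume $u_K>0$. Jensen's inequality gives $u_{k+1}\le u_k(1-cu_k^\beta)$. Since $(1-y)^{-\beta}\ge1+\beta y$ for $y\in[0,1)$, we get $u_{k+1}^{-\beta}\ge u_k^{-\beta}+\beta c$. Hence $u_K\le(\beta cK)^{-1/\beta}\le c^{-1}K^{-1/\beta}$, where we used $\beta\ge1$. Therefore $\E q_K\le4e^2K^{-1/\beta}<30K^{-1/\beta}$.
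\end{proof}

\subsection{Expected Regret}

The two theorems yield the following replacements for Equation~\eqref{eq:ZM}.

\begin{corollary}\label{cor:expect}
Let $\delta\in(0,1)$ and $R(\delta):=3\delta\sqrt{\log(e/\delta)}\;\E\Omega$. If $K>2m/\delta$, then
\begin{equation}\label{eq:expect-mdp}
\E\sup_x\regret_\A(x)\le\frac{2\,\OPT_m}{1-\log(2m/\delta)/\log K}+R(\delta).
\end{equation}
If $\Sset$ has $N$ state--action pairs and $K>30N/\delta$, then
\begin{equation}\label{eq:expect-state}
\E\max_x\regret_\A(x)\le\frac{\E\max_x\regret_\Sset(x)}{1-\sqrt{\log(30N/\delta)/\log K}}+R(\delta).
\end{equation}
\end{corollary}

By Equation~\eqref{eq:opt-Y}, the benchmark $\OPT_m$ never exceeds the first term of Equation~\eqref{eq:ZM}. Section~\ref{sec:sphere} shows that it can be much smaller. The price of the stronger benchmark is the factor in front of it, which Section~\ref{sec:optimal} shows to be necessary.

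\begin{lemma}\label{lem:rare}
If an event $E$ has probability at most $\delta$, then $\E[\Omega\mathbf 1_E]\le R(\delta)$.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:expect}]
In Theorem~\ref{thm:mdp} or~\ref{thm:state}, choose $\kappa$ so that the failure bound equals $\delta$. On the failure event, bound the regret by $\Omega$ and apply Lemma~\ref{lem:rare}. For Equation~\eqref{eq:expect-mdp}, take the infimum over $\Pi$.
\end{proof}

\subsection{Optimality of the Factors}
\label{sec:optimal}

\begin{theorem}\label{thm:sharp}
Fix $\sigma\in(0,1)$ and let $m:=\lceil K^\sigma\rceil$. Consider two cases:
\[
\text{(a) one state, with }\ \kappa_*:=\frac1{1-\sqrt\sigma};
\qquad
\text{(b) finitely many states, with }\ \kappa_*:=\frac2{1-\sigma}.
\]
In each case, for all large $K$ there are a family satisfying Assumption~\ref{ass:gauss} with finite action sets, a library $\Pi$ of $m$ policies, and a number $\ell_K\asymp1/\log K$ such that, as $K\to\infty$,
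\[
\loss(\Pi)/\ell_K\to1\ \text{ in }L^1,
\qquad
\Pr\Big[\max_x\regret_\A(x)\ge(\kappa_*-o(1))\,\ell_K\Big]\to1,
\qquad
\E\Omega=O(\sqrt{\log K}).
\]
\end{theorem}

On these families, the choice $\delta=(\log K)^{-2}$ gives $R(\delta)=o(\ell_K)$, and the factors in Corollary~\ref{cor:expect} tend to $\kappa_*$. So Equation~\eqref{eq:expect-state} is an asymptotic equality in case (a), and Equation~\eqref{eq:expect-mdp} is one in case (b).

The exponents in Theorems~\ref{thm:mdp} and~\ref{thm:state} are also optimal, for every $\kappa$. Suppose either could be increased, even at the cost of a larger constant. Choose $\sigma<1$ strictly between the stated exponent and the larger one. Then $\kappa_*>\kappa$, so the failure probability tends to one while its supposed bound tends to zero.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Implicit constants depend only on $\sigma$. Put
\[
(s,c):=(1,0)\ \text{ in case (a)},\qquad
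(s,c):=\Big(\frac{2\sqrt\sigma}{1+\sigma},\frac{1-\sigma}{1+\sigma}\Big)\ \text{ in case (b)}.
\]
In both cases $s^2+c^2=1$ and $(1+c)/(1-s\sqrt\sigma)=\kappa_*$. Let $b:=\sqrt{2\log K}$, $\eta:=b^{-3}$ and $M:=b/s$.

\medskip\noindent\textbf{Construction.}
Write the test environment as $\theta_0$. For $0\le j\le K$, split $\theta_j=(y_j,z_j)\in\R^m\times\R^d$ and let $w_j:=z_j/\sqrt d$. Take $d$ so large that $\E\big|\|w_0\|-1\big|\le\eta$ and the event
\[
E_1:=\big\{|\ip{w_j}{w_k}-\mathbf 1_{\{j=k\}}|\le\eta\ \text{ for all }0\le j,k\le K\big\}
\]
has probability at least $1-\eta$. Let $U$ be a finite $\eta$-net of the unit sphere of $\R^d$, consisting of unit vectors.

In case (a) the only state is $U$. In case (b) the states are all nonempty subsets of $U$. At a state $W$, the actions are the indices $i\le m$ and the pairs $(i,u)$ with $u\in W$. Their values in the environment $(y,z)$ are the linear functions
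\[
Q^*(W,i):=y(i),\qquad Q^*(W,(i,u)):=(1-\eta)\,y(i)+\eta M\ip{u}{z}/\sqrt d .
\]
Then $\Omega\le2\|y_0\|_\infty+2\eta M\|w_0\|$, so $\E\Omega=O(b)$.

\medskip\noindent\textbf{The library.}
Let $\Pi$ consist of the $m$ constant policies $W\mapsto i$. Let $Y:=y_0(i_*)$ be the largest coordinate of $y_0$, and $Y'$ the second largest. Each of these policies has its largest gap at the state $U$, so
\[
\loss(\Pi)=\eta\Big(M\max_{u\in U}\ip{u}{w_0}-Y\Big)_+ .
\]
The maximum lies between $(1-\eta)\|w_0\|$ and $\|w_0\|$. Also $Y/\sqrt{2\log m}\to1$ in $L^1$, so $Y/M\to s\sqrt\sigma$ in $L^1$. The first claim follows with $\ell_K:=\eta M(1-s\sqrt\sigma)\asymp b^{-2}$.

\medskip\noindent\textbf{Two likely events.}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With $t:=2\eta M=O(b^{-2})$, the event $E_2:=\{Y-Y'\ge t\}$ satisfies
\[
\Pr[E_2]=m\int\varphi(y+t)\,\Phi(y)^{m-1}dy=\E e^{-tY-t^2/2}\ge e^{-tb-t^2/2}\to1,
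\]
by Jensen's inequality and $\E Y\le b$. Let $E_3$ be the event that $y_j(i_*)\le b-1/b$ for all $1\le j\le K$. Since $i_*$ is independent of the sample,
\[
\Pr[E_3^c]\le K\,\frac{\varphi(b-1/b)}{b-1/b}=O(1/b).
\]

\medskip\noindent\textbf{The algorithm.}
Assume that $E_1,E_2,E_3$ occur and that $K$ is large. The vectors $v_0:=w_0$ and $v_j:=sw_j-cw_0$, for $j\ge1$, have norm $1+O(\eta)$. Let $u_j\in U$ be nearest to $v_j$, so that $\|u_j-v_j\|=O(\eta)$. For $1\le j\le K$ and $0\le k\le K$ with $k\ne j$,
\[
\ip{u_j}{w_j}=s+O(\eta),\quad\ip{u_k}{w_j}=O(\eta),\quad\ip{u_j}{w_0}=-c+O(\eta),\quad\ip{u_0}{w_0}=1+O(\eta).
\]
Consider the state $W:=U$ in case (a), and $W:=\{u_0,\dots,u_K\}$ in case (b). For $j\ge1$, the point $u_j$ is almost surely the unique maximizer of $\ip{\cdot}{w_j}$ on $W$. In case (a) this holds because $v_j=w_j$, and in case (b) it follows from the last display.

In the environment $\theta_j$, the action $(i_*,u_j)$ is strictly better than $i_*$, because
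\[
M\ip{u_j}{w_j}=b+O(b^{-2})>b-1/b\ge y_j(i_*).
\]
So every element of $\A(W)$ is either an index $i\ne i_*$ or a pair $(i,u_j)$ with $j\ge1$. In the test environment, an action of the first kind is worse than $i_*$ by at least $2\eta M$. An action of the second kind is worse than $(i_*,u_0)$ by at least $\eta M(1+c-O(\eta))$. Hence $\regret_\A(W)\ge\eta M(1+c-O(\eta))=(\kappa_*-o(1))\,\ell_K$.
\end{proof}

\section{Bounds on Algorithm Output: Non-Centered Sub-Gaussian Process}
\label{sec:sub}

We now work under Assumption~\ref{ass:sub}. In this generality the algorithm cannot compete with the best subset (Section~\ref{sec:no-oracle}), and its regret is governed by the law of the optimal actions.

Let $a^*(x)$ be the optimal action that the rule in Step 2 selects for the test environment, and let $\mu_x$ be its law. Put $\Lambda:=eL|\X|$. For an action set $\Sset$, define
\[
I_\Sset(x):=\int_0^{\dist(a^*(x),\,\Sset(x))}\sqrt{\log\frac{\Lambda}{\mu_x(B(a^*(x),r))}}\;dr,
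\qquad
\Gamma_K:=\E\max_{x\in\X}I_\A(x).
\]
Given $\theta$, the set $\A(x)$ misses $B(a^*(x),r)$ with probability $(1-\mu_x(B(a^*(x),r)))^K$. For a single state we therefore have the explicit formula
\[
\Gamma_K=\int\!\!\int_0^\infty\big(1-\mu(B(a,r))\big)^K\sqrt{\log\frac{eL}{\mu(B(a,r))}}\;dr\,\mu(da).
\]

\subsection{Upper Bound}

\begin{theorem}\label{thm:sub}
Every fixed action set $\Sset$ satisfies $\E\max_x\regret_\Sset(x)\le33\,\E\max_xI_\Sset(x)$. In particular,
\[
\E\max_{x\in\X}\regret_\A(x)\le33\,\Gamma_K .
\]
\end{theorem}

The first statement also covers reference action sets and, after conditioning on the sample, the output of approximate solvers.

\begin{proof}
The second statement follows from the first by conditioning on $\A$. To prove the first, fix $x$ and write $X_a:=Q^*_\theta(x,a)$, $\mu:=\mu_x$ and $d(a):=\dist(a,\Sset(x))$. Let $\hat a$ be the point of $\Sset(x)$ nearest to $a$, with ties broken in a fixed order.

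Let $\Psi(u):=e^{u^2/4}$, and use the convention $0/0=0$. By Assumption~\ref{ass:sub},
\[
\E\,\Psi\Big(\frac{X_a-X_{a'}}{\|a-a'\|}\Big)\le1+\int_1^\infty Ly^{-2}dy\le2L .
\]
Consequently the random variable
\[
Z_x:=\frac1{4L}\bigg[\iint\Psi\Big(\frac{X_a-X_{a'}}{\|a-a'\|}\Big)\mu(da)\mu(da')+\int\Psi\Big(\frac{X_a-X_{\hat a}}{d(a)}\Big)\mu(da)\bigg]
\]
satisfies $\E Z_x\le1$.

Fix an environment in which $\tau:=a^*(x)$ lies in the support of $\mu$, as it does almost surely, and suppose $d(\tau)>0$. For $k\ge1$, let $r_k:=2^{-k}d(\tau)$, $B_k:=B(\tau,r_k)$ and $g_k:=\mu(B_k)$. Let $M_k$ be the $\mu$-average of $X$ over $B_k$. By continuity, $M_k\to X_\tau$.

A point of $B_k$ and a point of $B_{k+1}$ are at distance at most $3r_{k+1}$. Also $d(a)\le3r_1$ on $B_1$. Since $\Psi$ is even and convex, Jensen's inequality gives
\begin{align*}
|M_{k+1}-M_k|&\le6r_{k+1}\sqrt{\log\frac{4LZ_x}{g_kg_{k+1}}},\\
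M_1-\max_{a\in\Sset(x)}X_a&\le\frac1{g_1}\int_{B_1}(X_a-X_{\hat a})\,\mu(da)\le6r_1\sqrt{\log\frac{4LZ_x}{g_1}} .
\end{align*}
Summing these bounds,
\[
\regret_\Sset(x)\le6\sum_{k\ge1}r_k\sqrt{\log\frac{4LZ_x}{g_k^2}}
\le6\sqrt3\sum_{k\ge1}r_k\sqrt{\log\frac\Lambda{g_k}}+\frac{6\,d(\tau)\,g_1Z_x}{|\X|},
\]
where the second inequality uses $4LZ_x/g_k^2\le(\Lambda/g_k)^3y$ with $y:=g_1Z_x/|\X|$, together with $\log y\le y^2$.

The integrand of $I_\Sset(x)$ is at least $\sqrt{\log(\Lambda/g_k)}$ on $[r_{k+1},r_k]$, so the last sum is at most $2I_\Sset(x)$. Moreover $d(a)\ge d(\tau)/2$ on $B_1$, so
\[
d(\tau)\,g_1\le2\int d(a)\,\mu(da)\le2\,\E I_\Sset(x),
\]
where the last step uses $\Lambda\ge e$. We have shown that
\[
\regret_\Sset(x)\le21\,I_\Sset(x)+\frac{12Z_x}{|\X|}\,\E I_\Sset(x),
\]
and this is trivial when $d(\tau)=0$. Now take the maximum over $x$, bound the maximum of the second term by its sum over $x$, and use $\E Z_x\le1$.
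\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:sub-lower}
Let $\mu$ be any probability law on a finite set $T$ of features, let $\X$ be any finite set, and let $L\ge2$. There is a family satisfying Assumption~\ref{ass:sub} in which every $\Af(x)$ is a copy of $T$, all states share a unique optimal action with law $\mu$, and
\[
\E\max_{x\in\X}\regret_\A(x)\ge\Gamma_K/8\qquad\text{for every }K\ge1 .
\]
\end{theorem}

For finite bandits with $L\ge2$, Theorems~\ref{thm:sub} and~\ref{thm:sub-lower} thus determine, up to a universal constant, the best bound that can be stated in terms of the features, $L$, $K$ and the law of the optimal action.

\begin{proof}
Let $\theta=(\tau,J)$, where $\tau\sim\mu$ and $J$ is uniform on $\X$. Define
\[
H(u):=\int_0^u\sqrt{\log\frac1{\mu(B(\tau,2r))}}\;dr,
\qquad S_x:=\sqrt{\log|\X|}\;\mathbf 1_{\{J=x\}},
\]
\[
Q^*_\theta(x,a):=-\frac14\Big[H(\|a-\tau\|)+\big(\sqrt{\log(eL)}+S_x\big)\|a-\tau\|\Big].
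\]
The value decreases strictly with $\|a-\tau\|$, so $\tau$ is the unique optimal action at every state.

\medskip\noindent\textbf{Increments.}
Let $W_a:=\sqrt{-\log\mu(B(a,\|a-\tau\|))}$. The measure inside the logarithm is the distribution function of $\|a-\tau\|$ evaluated at that same variable. Hence $\Pr[W_a>y]\le e^{-y^2}$ for $y\ge0$, and $S_x$ obeys the same tail bound. For $r\ge\|a-\tau\|$ we have $B(\tau,2r)\supseteq B(a,\|a-\tau\|)$. Therefore
\[
|Q^*_\theta(x,a)-Q^*_\theta(x,a')|\le\frac{\|a-a'\|}4\Big(\sqrt{\log(eL)}+2\max\{W_a,W_{a'},S_x\}\Big).
\]
Assumption~\ref{ass:sub} is trivial for $u^2\le2\log L$. Otherwise $u^2>\log4$ and $\sqrt{\log(eL)}\le3u/2$. The left-hand side can then exceed $u\|a-a'\|$ only if the maximum exceeds $5u/4$. This has probability at most $3e^{-3u^2/2}\le e^{-u^2/2}$.

\medskip\noindent\textbf{Regret.}
The distance $d:=\dist(\tau,\A(x))$ is the same at all states, and $H(d)\ge\frac12\int_0^d\sqrt{-\log\mu(B(\tau,r))}\,dr$. Thus
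\[
\regret_\A(J)=\frac14\Big[H(d)+\big(\sqrt{\log(eL)}+\sqrt{\log|\X|}\big)d\Big]\ge\frac18\max_xI_\A(x).\qedhere
\]
\end{proof}

\subsection{Connection to Partitions}

For a partition as in Section~\ref{sec:prelim}, discard the cells of probability zero and put $G_\ell:=\max_xG(r_{x,\ell})$ and $\epsilon_\ell:=\max_x\diam r_{x,\ell}$.

\begin{corollary}\label{cor:partition}
For every partition,
\begin{align}
\E\max_x\regret_\A(x)
&\le C\sum_{\ell\le m}p_\ell\Big[G_\ell+\big(\epsilon_\ell+D(1-p_\ell)^K\big)\sqrt{\log(\Lambda/p_\ell)}\Big]\label{eq:avg}\\
&\le C\Big[\max_\ell G_\ell+\epsilon\sqrt{\log(m\Lambda)}+\frac{Dm}K\sqrt{\log(K\Lambda)}\Big].\label{eq:max}
\end{align}
The last term in Equation~\eqref{eq:max} may also be replaced by
\begin{equation}\label{eq:recover}
\Big(\sum_{\ell\le m}p_\ell(1-p_\ell)^{2K}\Big)^{1/2}\Big(\max_xG(\Af(x))+D\sqrt{\log\Lambda}\Big).
\end{equation}
\end{corollary}

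The version with Equation~\eqref{eq:recover} is, up to constants, Equation~\eqref{eq:ZM} with both expectations estimated by chaining. Equations~\eqref{eq:avg} and~\eqref{eq:max} remove the square root from the sampling error and no longer involve the width of the full action space. The proof uses the following consequence of the majorizing measure theorem.

\begin{lemma}\label{lem:fernique}
For $x\in\X$, let $\tau_x$ be a random point of a compact set $T_x$, with law $\lambda_x$. The joint law is arbitrary. Then $J:=\max_x\int_0^\infty\sqrt{-\log\lambda_x(B(\tau_x,r))}\,dr$ satisfies
\[
(\E J^2)^{1/2}\le C\max_xG(T_x)+\max_x\diam(T_x)\sqrt{\log(e|\X|)} .
\]
\end{lemma}

We also use the elementary inequality
\begin{equation}\label{eq:elem}
g(1-g)^K\sqrt{\log(\Lambda/g)}\le K^{-1}\sqrt{\log(K\Lambda)},\qquad0<g\le1 .
\end{equation}
For $g\le1/K$ it holds because $g\sqrt{\log(\Lambda/g)}$ is increasing. For $g\ge1/K$ it holds because $g(1-g)^K\le1/K$.

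\begin{proof}[Proof of Corollary~\ref{cor:partition}]
By Theorem~\ref{thm:sub}, it suffices to bound $\Gamma_K$. Let $\mu_{x,\ell}$ be the law of $a^*(x)$ given $\theta\in\Theta_\ell$, and let $J_\ell$ be the variable of Lemma~\ref{lem:fernique} for these laws and $T_x=r_{x,\ell}$. Since $\mu_x\ge p_\ell\,\mu_{x,\ell}$, on $\{\theta\in\Theta_\ell\}$ we have
\begin{equation}\label{eq:cell}
\max_xI_\A(x)\le J_\ell+\sqrt{\log(\Lambda/p_\ell)}\;\max_x\dist(a^*(x),\A(x)).
\end{equation}
The last maximum is at most $\epsilon_\ell$ if some sampled environment lies in $\Theta_\ell$. Otherwise, which has probability $(1-p_\ell)^K$ given $\theta$, it is at most $D$. Lemma~\ref{lem:fernique} now gives Equation~\eqref{eq:avg}. Equation~\eqref{eq:max} follows from Jensen's inequality and Equation~\eqref{eq:elem}.

For the last claim, use Equation~\eqref{eq:cell} only when the cell of $\theta$ is hit. When it is missed, use $\max_xI_\A(x)\le J+D\sqrt{\log\Lambda}$, where $J$ corresponds to the laws $\mu_x$ on $\Af(x)$. Averaging over the sample first, the missed cells contribute at most
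\[
\sum_{\ell\le m}\E\Big[\mathbf 1_{\{\theta\in\Theta_\ell\}}(1-p_\ell)^K\big(J+D\sqrt{\log\Lambda}\big)\Big].
\]
By Cauchy--Schwarz and Lemma~\ref{lem:fernique}, this is at most $C$ times the quantity in Equation~\eqref{eq:recover}.
\end{proof}

\section{Examples}
\label{sec:examples}

The first three examples measure the gain over Equation~\eqref{eq:ZM}. The fourth shows why the two models need different benchmarks.

\subsection{Independent States}

Let $n=|\X|$, let $\Af(x)=\{e_x,-e_x\}$ with $e_x$ the coordinate vectors, and adopt Assumption~\ref{ass:gauss}. Then Assumption~\ref{ass:sub} holds with $L=2$. The optimal action at a given state is missed with probability $2^{-K}$, so Theorem~\ref{thm:sub} gives
\[
\E\max_x\regret_\A(x)\le66\,|\X|\,2^{-K}\sqrt{\log(4e|\X|)} .
\]
This is small once $K$ is of order $\log|\X|$.

In contrast, the right-hand side of Equation~\eqref{eq:ZM} exceeds $3/4$ for every partition as long as $K\le2^{|\X|-2}$. If some cluster contains both actions, the first term is at least $\E|\ip{e_x}{\theta}|>3/4$. Otherwise every cell lies in one orthant. Then $p_\ell\le2^{-|\X|}$ and $(1-p_\ell)^{2K}\ge1/2$, and the second term is at least $\sqrt2$ because $\E\Omega^2\ge4$.

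\subsection{Low-Dimensional Action Sets}

Adopt Assumption~\ref{ass:sub}, and let $k\ge2$ and $A>0$. Suppose that, for every $0<r\le A$, each $\Af(x)$ splits into at most $(A/r)^k$ Borel sets of diameter at most $r$. We claim that, for $K\ge|\X|$ and any law of the optimal actions,
\begin{equation}\label{eq:rate}
\E\max_x\regret_\A(x)\le66\,A\,\big(|\X|/K\big)^{1/k}\sqrt{k+\log(K\Lambda)} .
\end{equation}
Even for one state, balancing $\epsilon$ against $\sqrt{m/K}$ in Equation~\eqref{eq:ZM}, with $m=(A/\epsilon)^k$, gives only the exponent $1/(k+2)$.

To prove the claim, let $r_0:=A(|\X|/K)^{1/k}$ and $g_x(r):=\mu_x(B(a^*(x),r))$. The ball contains the piece in which its center lies, so for $r\le A$,
\[
\sum_x\E\frac1{g_x(r)}\le|\X|(A/r)^k=K(r_0/r)^k .
\]
By Jensen's inequality, the scales $r\le r_0$ contribute to $\Gamma_K$ at most
\[
\int_0^{r_0}\sqrt{\log(K\Lambda)+k\log(r_0/r)}\;dr\le r_0\sqrt{k+\log(K\Lambda)} .
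\]
Scales above $A$ do not contribute, since $D\le A$. By Equation~\eqref{eq:elem}, the remaining scales contribute at most
\[
\int_{r_0}^A\sum_x\E\Big[(1-g_x(r))^K\sqrt{\log(\Lambda/g_x(r))}\Big]dr
\le\sqrt{\log(K\Lambda)}\int_{r_0}^\infty(r_0/r)^kdr\le r_0\sqrt{\log(K\Lambda)} .
\]
Theorem~\ref{thm:sub} now gives Equation~\eqref{eq:rate}.

\subsection{Meta-Bandit on the Sphere}
\label{sec:sphere}

Adopt Assumption~\ref{ass:gauss} with one state, and let $\Af$ be the unit sphere of $\R^n$. Here $n\ge4$ is fixed and constants may depend on it. An action at distance $r$ from the optimal one has gap $\|\theta\|r^2/2$, so a net of the sphere shows that $\OPT_m=O(m^{-2/(n-1)})$. Equation~\eqref{eq:expect-mdp}, with $m=\lceil K^{(n-1)/(n+1)}\rceil$ and $\delta=4m/K$, gives
\[
\E\regret_\A=O\big(K^{-2/(n+1)}\log K\big).
\]
The right-hand side of Equation~\eqref{eq:ZM} is at least of order $K^{-1/(n-1)}$ for every partition, which is polynomially larger. Indeed, its first term is at least $\max_\ell G(r_\ell)\ge\epsilon/3$. If $\epsilon\le cK^{-1/(n-1)}$ for a small enough constant $c$, then every $p_\ell$ is at most $1/(4K)$, and the second term is at least $1$.

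\subsection{A Sub-Gaussian Family with a Versatile Action}
\label{sec:no-oracle}

Consider one state, with $Q^*_\theta(a)=\ip{a}{\theta}$ and $\theta$ uniform on $\{e_1,\dots,e_n\}$, where $n\ge5$. The actions are $e_1,\dots,e_n$ and $a_0:=(1-\eta)(1,\dots,1)$, with $0<\eta\le1/2$. All values lie in $[0,1]$ and all distances between actions are at least $1$, so Assumption~\ref{ass:sub} holds with $L=2$.

The single action $a_0$ always has regret $\eta$. It is never optimal, and the algorithm has regret $1$ with probability at least $1-K/n$. Letting $\eta\to0$ and $n\to\infty$ shows that Theorems~\ref{thm:mdp} and~\ref{thm:state} have no analogue under Assumption~\ref{ass:sub} alone.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:shift}}

\begin{proof}
Let $v$ be the barycenter of $\nu(\cdot\mid H)$. A change of variables and Jensen's inequality give
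\[
\nu(H+w)=\int_He^{-\ip{w}{z}-\|w\|^2/2}\,\nu(dz)\ge\exp\Big(-\frac{b^2}2-\ip{w}{v}-\frac{\|w\|^2}2\Big).
\]
Taking $w=-v$ and using $\nu(H-v)\le1$ shows that $\|v\|\le b$. For general $w$, substitute $\ip{w}{v}\le b\|w\|$.
\end{proof}

\subsection{Proof of Remark~\ref{rem:mean}}

\begin{proof}
Only Lemma~\ref{lem:record} changes. Split $H$ into two sets of probability $h$ under $\mathcal N(\bar\theta,I)$. The means of $\xi_1$ and $\theta$ are at distance $(1+\rho-\sqrt{1-\rho^2})\|\bar\theta\|\le2\rho\|\bar\theta\|$. Lemma~\ref{lem:shift} and the inequality $(y+z)^2\le(1+\rho)y^2+(1+1/\rho)z^2$ give
\[
\Pr[\xi_1\in H^-]\ge h^{1+\rho}e^{-2\rho(1+\rho)\|\bar\theta\|^2}.
\]
Apply Lemma~\ref{lem:borell} to the centered vectors. Equation~\eqref{eq:split} becomes $h^{2+\rho}e^{-2\rho(1+\rho)\|\bar\theta\|^2}\le(th)^{1-\rho}$, so that
\[
h\le e^{2\rho\|\bar\theta\|^2}\,t^{(1-\rho)/(1+2\rho)}.
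\]
The rest of the argument is unchanged. For $\rho=1/(\kappa-1)$, the exponent of $t$ is $(\kappa-2)/(\kappa+1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rare}}

\begin{proof}
The variable $\Omega$ is a $D$-Lipschitz function of $\theta$. Gaussian concentration \cite[Theorem~5.5]{BLM} gives $\E e^{t(\Omega-\E\Omega)}\le e^{t^2D^2/2}$ for all $t$. Let $q:=\Pr[E]>0$. By Jensen's inequality, $q\exp\big(t\,\E[\Omega-\E\Omega\mid E]\big)\le e^{t^2D^2/2}$. Optimizing over $t>0$ yields
\[
\E[\Omega\mathbf 1_E]\le q\big(\E\Omega+D\sqrt{2\log(1/q)}\big).
\]
For $a,a'\in\Af(x)$ we have $\E\Omega\ge\E|\ip{a-a'}{\theta}|\ge\|a-a'\|/\sqrt2$, so $D\le\sqrt2\,\E\Omega$. By Cauchy--Schwarz, $1+2\sqrt{\log(1/q)}\le3\sqrt{\log(e/q)}$. Finally, $q\sqrt{\log(e/q)}$ is increasing on $(0,1]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fernique}}

\begin{proof}
The majorizing measure theorem \cite{Tal87} provides a probability measure $\chi_x$ on $T_x$ with
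\[
\sup_{a\in T_x}\int_0^\infty\sqrt{-\log\chi_x(B(a,r))}\;dr\le C\,G(T_x).
\]
Let $Z_{x,r}:=\chi_x(B(\tau_x,r/2))/\lambda_x(B(\tau_x,r))$. If $a\in B(a',r/2)$, then $B(a,r)\supseteq B(a',r/2)$. Fubini's theorem therefore gives
\[
\E Z_{x,r}=\int\!\!\int_{B(a',r/2)}\frac{\lambda_x(da)}{\lambda_x(B(a,r))}\;\chi_x(da')\le1 .
\]
The integrands that define $J$ vanish for $r\ge\bar r:=\max_x\diam(T_x)$. Hence
\[
J\le2C\max_xG(T_x)+\int_0^{\bar r}\sqrt{\log\Big(1+\sum_xZ_{x,r}\Big)}\;dr .
\]
By Jensen's inequality, the last integrand has $L^2$ norm at most $\sqrt{\log(1+|\X|)}$ for each $r$. Minkowski's integral inequality gives the claim.
\end{proof}

\end{document}
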